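# Learning Minimal Weighted Automata over Number Rings: The Cost of the Last State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted automata over the ring of integers $\mathcal O_K$ of a number field can be learned in polynomial time with at most one superfluous state (Aristote et al. 2025). We study the cost of removing that state. The known lower bound, a reduction from the principal ideal problem, says nothing about a fixed ring and leaves room for an efficient quantum algorithm.

We show that the cost depends on the exponent $e$ of the class group. For every fixed ring with $e\ge4$ and $e\ne5$, such as $\mathbb Z[\sqrt{-14}]$, deciding state-minimality is coNP-complete, and learning a minimal automaton is NP-hard. For $e\in\{2,3\}$, learning a minimal automaton is equivalent, under randomized reductions, to finding the prime factors of an integer that lie below a non-principal prime ideal. It is therefore in quantum polynomial time. Since the case $e=1$ is in polynomial time, only exponent $5$ is left unclassified, and there we prove the factoring lower bound.

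**Index Terms:** active learning, weighted automata, state minimization, number rings, class group, invariant subspaces, integer factoring.

## I. Introduction

In Angluin's model of active learning [1], a learner identifies an unknown function on words by asking for its values and by submitting hypotheses, each of which is accepted or refuted by a counterexample. Her algorithm for deterministic automata runs in polynomial time and returns an automaton with as few states as possible. Both properties carry over to weighted automata over fields [2].

Over rings, progress came in stages. Van Heerdt et al. [3] gave a terminating learner over principal ideal domains. Buna-Marginean et al. [4] achieved polynomial time over $\mathbb Z$ and $\mathbb Q[x]$, still with minimal output. For more general semirings, recent work turns to SMT solvers [5].

Aristote, van Gool, Petrişan and Shirmohammadi [6] treated the ring of integers $\mathcal O_K$ of a number field $K$. A function that needs $n$ states over $K$ needs either $n$ or $n+1$ states over $\mathcal O_K$, and their polynomial-time learner returns at most $n+1$. They also proved that deciding state-minimality is at least as hard as the principal ideal problem (PIP) [6, Prop. 26].

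That lower bound requires the ring to be part of the input, because PIP over a fixed ring is in polynomial time. Even for varying rings, PIP is in quantum polynomial time [7]. This leaves the question: *can minimal automata be learned efficiently over a fixed number ring, or with a PIP oracle, or on a quantum computer?* The next example, verified in Appendix A, shows an obstacle unrelated to PIP.

**Example 1.** Let $R=\mathbb Z[\sqrt{-5}]$ and let $B$ be a positive integer. Give the two-letter blocks over $\{a,b,c\}$ the weights
$$aa\mapsto2,\quad ab\mapsto1+\sqrt{-5},\quad ba\mapsto1-\sqrt{-5},\quad bb\mapsto3,\quad cc\mapsto B,$$
and give all other blocks weight $0$. Let $L_B$ send a word of even length to the product of the weights of its consecutive blocks, and a word of odd length to $0$. A minimal $R$-weighted automaton for $L_B$ has three states if $B$ has a prime factor equal to $2$ or congruent to $3$ or $7$ modulo $20$. Otherwise it has four states.

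### A. Overview of Main Results

Throughout, $K$ is a fixed number field and $R=\mathcal O_K$. We write $e$ for the *exponent* of the class group: the least positive integer such that the $e$-th power of every ideal is principal.

Let $\mathcal P_K$ be the set of rational primes lying below a non-principal prime ideal of $R$. If $e>1$, this set contains a positive proportion of all primes. The problem $\mathrm{Factor}_K$ asks, given a positive integer, for its prime divisors in $\mathcal P_K$. *Minimization* is the problem of computing, from an $R$-weighted automaton, an equivalent one with the fewest states.

**Theorem 2.** *For every fixed number ring $R$, learning state-minimal $R$-weighted automata is polynomial-time equivalent to minimization, and the following hold.*

1. *If $e=1$, minimization is in polynomial time.*
2. *If $e\ge2$, then $\mathrm{Factor}_K$ reduces to minimization in randomized polynomial time.*
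3. *If $e\in\{2,3\}$, then minimization reduces to $\mathrm{Factor}_K$ in randomized polynomial time.*
4. *If $e\ge4$ and $e\ne5$, deciding whether an $R$-weighted automaton is state-minimal is coNP-complete, even over a two-letter alphabet.*

Part 1 follows from [4], [6] and is included for comparison. By Shor's algorithm [8], part 3 gives a quantum polynomial-time learner. By part 2, a classical learner for the same rings would factor a positive proportion of RSA moduli.

Part 4 shows that the extra state in [6] cannot be avoided with a PIP oracle unless $\mathsf P=\mathsf{NP}$, nor on a quantum computer unless $\mathsf{NP}\subseteq\mathsf{BQP}$. For $e=5$ we do not determine the exact complexity; see Remark 23.

| Ring | Class group | Learning minimal automata |
|---|---|---|
| $\mathbb Z[i]$ | trivial | polynomial time |
| $\mathbb Z[\sqrt{-5}]$ | $\mathbb Z/2$ | equivalent to $\mathrm{Factor}_K$ |
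| $\mathbb Z[\zeta_{23}]$ | $\mathbb Z/3$ | equivalent to $\mathrm{Factor}_K$ |
| $\mathbb Z[\sqrt{-21}]$ | $(\mathbb Z/2)^2$ | equivalent to $\mathrm{Factor}_K$ |
| $\mathbb Z[\sqrt{-14}]$ | $\mathbb Z/4$ | NP-hard |
| $\mathbb Z[(1+\sqrt{-71})/2]$ | $\mathbb Z/7$ | NP-hard |

Part 4 rests on the following result in linear algebra.

**Theorem 3.** *Fix a finite field $k$ of odd characteristic and an integer $m\ge4$ with $m\ne5$. It is NP-complete to decide whether given square matrices over $k$ have a common invariant subspace whose dimension lies in a given residue class modulo $m$.*

Our construction also applies to the integrality problem for matrices. Over $\mathbb Q$, one can decide in polynomial time whether a finite set of matrices is conjugate to a set of integer matrices [9]. This does not extend to number fields, unless $\mathsf P=\mathsf{NP}$.

**Corollary 4.** *If $e\ge4$ and $e\ne5$, it is NP-hard to decide whether three given matrices over $K$ are simultaneously conjugate over $K$ to matrices over $R$.*

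Several ingredients come from earlier work. Sontag [10] described the realizations of minimal rank as a lattice of modules, and the appendix of [6] gives a version for automata. The use of Steinitz classes to decide integrality is standard in representation theory; see [11]. Hardness results for rank and submodule problems appear in [12], [13], and Kipnis and Shamir [14] obtained hardness by packing many unknowns into one element of an extension field.

The main difficulty in Theorem 3 is that the dimension is observed only modulo a constant. For prime $m$, this leads us to encode an NP-hard problem in a bounded number of unknowns.

### B. Guideline for reading the paper

Section II recalls facts about lattices. Section III turns minimization into a question about submodules of a finite module, and Section IV relates it to learning. Section V treats the connection with factoring and Section VI treats NP-hardness; these two sections are independent. Proofs omitted from the main text are in the appendices.

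## II. Primer on lattices over number rings

We refer to [15, Ch. 1] for modules over $R$. A *lattice* is a finitely generated $R$-submodule $P$ of $K^n$ that spans $K^n$. It has a *pseudo-basis*, that is, a decomposition $P=\mathfrak a_1v_1\oplus\dots\oplus\mathfrak a_nv_n$ with fractional ideals $\mathfrak a_i$. The *Steinitz class* $\operatorname{st}(P)=[\mathfrak a_1\cdots\mathfrak a_n]$ depends only on $P$, and it is trivial exactly when $P$ is free.

If a finite $R$-module $U$ has composition factors $R/\mathfrak p_1,\dots,R/\mathfrak p_\ell$, we put $\ell(U)=\ell$ and $\operatorname{cl}(U)=[\mathfrak p_1\cdots\mathfrak p_\ell]$. For lattices $P\subseteq P'$,
$$\operatorname{st}(P)=\operatorname{st}(P')\operatorname{cl}(P'/P).\tag{1}$$

Prime ideals are equidistributed among the ideal classes [16, Ch. 7]. In particular, every class contains infinitely many of them. Almost all prime ideals have degree one, and at most $[K:\mathbb Q]$ lie above each rational prime. Hence $\mathcal P_K$ has lower density at least $1/(2[K:\mathbb Q])$ when $e>1$.

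We write elements of $K$ in a fixed integral basis, and we represent lattices by $\mathbb Z$-bases in Hermite normal form.

**Fact 5.** *Sums, intersections, duals and Steinitz classes of lattices are computable in polynomial time. So is an $R$-basis of a free lattice.*

## III. Minimal automata and the gap module

### A. Basic definitions

A *$K$-weighted automaton* ($K$-WA) with $n$ states is a triple $(\alpha,\mu,\beta)$, where $\alpha\in K^n$ is a row vector, $\beta$ is a column vector, and $\mu\colon\Sigma^*\to K^{n\times n}$ is a monoid morphism. It computes $L(w)=\alpha\mu(w)\beta$. It is an *$R$-WA* if all its entries lie in $R$.

The *rank* of $L$ is the least number of states of a $K$-WA computing $L$. A $K$-WA is minimal exactly when the rows $\alpha\mu(w)$ and the columns $\mu(w)\beta$ both span $K^n$, and any two minimal $K$-WA for $L$ differ by a change of basis [17, Ch. 2]. Minimization and equivalence testing over $K$ take polynomial time. We leave aside the zero function, which needs no states.

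**Fact 6** ([6, Thm. 2, Alg. 4, Lem. 25]). *Let $L$ be $R$-valued of rank $n$. From a minimal $K$-WA for $L$, one can compute in polynomial time its forward module $\sum_wR\,\alpha\mu(w)$ and an $R$-WA for $L$ with at most $n+1$ states. Such an $R$-WA can also be learned in polynomial time, using hypotheses with at most $n+1$ states.*

### B. Admissible lattices

Let $(\alpha,\mu,\beta)$ be a minimal $K$-WA with $n$ states that computes an $R$-valued function $L$. Put
$$M=\sum_wR\,\alpha\mu(w),\qquad N=\{v\in K^n: v\mu(w)\beta\in R\text{ for all }w\}.$$
Then $M\subseteq N$. By minimality, $M$ spans $K^n$ and $N$ lies in a finitely generated module, so both are lattices.

A *$\Sigma$-module* is an $R$-module with an endomorphism for each letter. Its *submodules* are the $R$-submodules stable under these endomorphisms. The invariants $\ell$ and $\operatorname{cl}$ always refer to the underlying $R$-module.

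**Definition 7.** A lattice $P\subseteq K^n$ is *admissible* if $\alpha\in P$, $P\beta\subseteq R$, and $P\mu(a)\subseteq P$ for all $a\in\Sigma$. The *gap module* of $L$ is the finite $\Sigma$-module $D=N/M$.

Every admissible lattice lies between $M$ and $N$. Thus admissible lattices correspond to submodules of $D$, as in [10]. The least one, $M$, is the state module of the minimal modular automaton of [6].

**Lemma 8.** *The lattices $M$ and $N$ are computable in polynomial time. The following are equivalent, and witnesses can be converted into one another in polynomial time:*

1. *$L$ is computed by an $R$-WA with $n$ states;*
2. *there is a free admissible lattice;*
3. *$D$ has a submodule $U$ with $\operatorname{cl}(U)=\operatorname{st}(M)$.*

### C. Realizing a given module

The reduction from PIP in [6] produces automata with $D=0$. We show that the submodules of $D$ can be prescribed, together with the target class.

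**Proposition 9.** *Suppose given a nonzero ideal $\mathfrak b\subseteq R$, matrices $G_1,\dots,G_h\in R^{t\times t}$, and an ideal class $c$. One can construct in polynomial time a minimal $K$-WA over two letters with the following properties.*

1. *It computes an $R$-valued function whose rank is divisible by $e$.*
2. *Its admissible lattices are in polynomial-time bijection with the submodules $U\subseteq(R/\mathfrak b)^t$ stable under all $G_j$.*
3. *The lattice corresponding to $U$ is free if and only if $\operatorname{cl}(U)=c$.*

**Remark 10.** Two letters are necessary for our lower bounds. If $\Sigma=\{a\}$, the characteristic polynomial of $\mu(a)$ has coefficients in $R$, because $\mu(a)$ preserves a lattice. By the Cayley–Hamilton theorem, the vectors $\alpha\mu(a)^i$ with $0\le i<n$ then form a basis of $M$.

## IV. Learning and minimization problems

A learner for an $R$-WA may ask for the value of the target on a word. It may also submit an $R$-WA, and then receives either a confirmation or a word on which that automaton is wrong.

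We call the learner *efficient* if its running time is polynomial in the size of the target and the length of the longest counterexample, and its hypotheses have a number of states polynomial in the size of the target. The learners in [2], [4], [6] satisfy the second condition. Without it, a learner could gain time by submitting huge hypotheses that force long counterexamples.

**Lemma 11.** *An efficient learner that outputs state-minimal $R$-WA gives a polynomial-time minimization algorithm, and conversely. The same holds for randomized algorithms, quantum algorithms, and algorithms with an oracle.*

The associated decision problem has the following upper bound over every fixed number ring.

**Lemma 12.** *Deciding whether an $R$-WA is state-minimal is in coNP.*

## V. Minimization and integer factoring

### A. An algorithm for exponents two and three

The gap module is the direct sum of its $\mathfrak p$-primary components, and every submodule decomposes in the same way. A submodule $U$ of the $\mathfrak p$-primary component has class $[\mathfrak p]^{\ell(U)}$. It therefore suffices to find the possible lengths modulo $e$ in each component.

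Recall that the *socle* of a $\Sigma$-module is the sum of its simple submodules.

> **Algorithm 1: Finding all lengths modulo $e\in\{2,3\}$**
>
> **Input:** a prime ideal $\mathfrak p$ and a finite $\Sigma$-module $D$ annihilated by a power of $\mathfrak p$.
>
> 1. Set $U:=0$ and $\mathcal U:=\{0\}$.
> 2. If $U=D$, return $\mathcal U$.
> 3. Decompose the socle of $D/U$ into simple submodules $S_1\oplus\dots\oplus S_j$.
> 4. If $e$ divides some $\ell(S_i)$, replace $U$ by the preimage of $S_i$, add it to $\mathcal U$, and go to line 2.
> 5. If $j=1$, replace $U$ by the preimage of $S_1$, add it to $\mathcal U$, and go to line 2.
> 6. Add the preimages of $S_1$, $S_2$ and $S_1\oplus S_2$ to $\mathcal U$, and return $\mathcal U$.

**Lemma 13.** *Algorithm 1 runs in Las Vegas polynomial time. Every submodule of $D$ has the same length modulo $e$ as some member of its output.*

**Proposition 14.** *If $e\in\{2,3\}$, minimization is in Las Vegas polynomial time with one call to $\mathrm{Factor}_K$.*

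### B. Factoring with a minimal automaton

Example 1 shows that minimization detects primes in $\mathcal P_K$. To find these primes, we apply Proposition 9 to the module $R[T]/(B,g)$, where $B$ is the integer to be factored and $g$ is a random polynomial.

If $g$ is irreducible modulo one prime factor of $B$, the submodules at that prime all have trivial class. If $g$ has a root modulo another prime factor, and that prime lies in $\mathcal P_K$, a submodule of non-trivial class exists. Any such submodule has different shapes at the two primes, and the difference reveals a divisor of $B$.

**Proposition 15.** *If $e\ge2$, then $\mathrm{Factor}_K$ can be solved in bounded-error randomized polynomial time with an oracle for minimization over two letters.*

## VI. NP-hardness for larger exponents

Fix a finite field $k$ of odd characteristic and a modulus $m$. Extensions of $k$ can be constructed deterministically in time polynomial in their degree [18]. Their subfields, and the eigenspaces of their automorphisms, are then found by linear algebra.

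### A. From bilinear equations to invariant subspaces

**Definition 16.** A *line system of type $(d_1,d_2)$* consists of finite extensions $E$ and $F$ of $k$, and $k$-bilinear maps $\Phi_j\colon E^{d_1}\times F^{d_2}\to k$. A *solution* is a pair of nonzero vectors $x,y$ with $\Phi_j(Ex,Fy)=0$ for all $j$.

We will specify line systems by $k$-bilinear equations with values in an extension of $k$. Their zero sets will be invariant under scaling $x$ by $E$ and $y$ by $F$. Taking coordinates over $k$ then gives a line system with the same solutions.

**Lemma 17.** *Consider a line system of type $(d_1,d_2)$ in which $[E:k]$ and $[F:k]$ are coprime to $m$. Suppose that $b_1,b_2\in\mathbb Z/m$ satisfy*
$$b_1+b_2\notin\{ib_1:0\le i\le d_1\}\cup\{ib_2:0\le i\le d_2\}.\tag{2}$$
*Then one can construct in polynomial time matrices over $k$ and a residue $r$ such that the system has a solution if and only if the matrices have a common invariant subspace of dimension $r$ modulo $m$.*

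### B. Signed sums and composite moduli

The *signed sum problem* asks, given vectors $a_1,\dots,a_n$ over $k$, whether $\sum_i\varepsilon_ia_i=0$ for some signs $\varepsilon_i\in\{1,-1\}$. We embed the ambient vector space $k$-linearly in a field $k_0$ whose degree over $k$ is coprime to $m$. Writing $f_i$ for the coefficient of $T^i$ in $f$, we put
$$W=\{f\in k_0[T]:\deg f\le n,\ f_{n-1}=0\},\qquad\Gamma(T)=\prod_{i=1}^n(a_i^2-T^2).$$

**Lemma 18.** *The signed sum problem is NP-hard. If an instance is positive, some monic $f\in W$ of degree $n$ satisfies $f(T)f(-T)=\Gamma(T)$. Conversely, if some nonzero $f\in W$ satisfies $f(T)f(-T)\in k_0\Gamma(T)$, the instance is positive.*

Take $E=k_0(\omega)$ with $[E:k_0]$ greater than $2n$ and coprime to $m$, and take $F=k$. Consider the following equations in $x=(x_0,x_1)\in E^2$ and $f\in W$:
$$x_0f(\omega)=x_1f_n,\qquad x_0f_n\Gamma(\omega)=x_1f(-\omega).\tag{3}$$

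**Lemma 19.** *Equations (3) form a line system of type $(2,\dim_kW)$. It has a solution if and only if the signed sum instance is positive.*

If $m$ is composite, condition (2) holds for $d_1=2$ and arbitrary $d_2$, with $b_1=1$ and $b_2$ a divisor of $m$ strictly between $1$ and $m$. Indeed, $b_2\notin\{-1,0,1\}$ in $\mathbb Z/m$, and $1+b_2$ lies outside the subgroup generated by $b_2$.

### C. Line systems of bounded type

If $m$ is prime, condition (2) forces $d_1,d_2\le m-2$. We therefore need a hard system with a bounded number of unknowns. In particular, we must express the constraint $f\in W$ without giving $f$ its own coordinates. We do this with field automorphisms.

Assume that $m$ is odd. Let $s$ be the least power of two greater than $2n$, and let $s'=ms+1$. Let $F$ be the extension of $k_0$ of degree $2ss'$. Let $E$, $E_1$ and $E_2$ be its subfields of degrees $ss'$, $s$ and $s'$ over $k_0$. Both $[E:k]$ and $[F:k]$ are coprime to $m$.

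Write $\varphi$ for the Frobenius automorphism of $F$ over $k_0$, and put
$$\sigma=\varphi^{s'},\qquad\tau=\varphi^{s/2}.$$
Then $\sigma$ restricts to a generator of $\operatorname{Gal}(E/E_2)$, and the fixed field of $\tau^2$ is $E_1$.

Choose a nonzero $\omega\in E_1$ with $\tau(\omega)=-\omega$. As $s$ is a power of two, $\tau$ fixes every proper subfield of $E_1$ containing $k_0$. Hence $E_1=k_0(\omega)$. Put $\gamma=\Gamma(\omega)$, which is nonzero and fixed by $\tau$.

**Lemma 20.** *One can compute $\theta,\lambda\in E$ in polynomial time such that:*

1. *the signed sum instance is positive if and only if there are $z,u\in E$ with*
$$z\,\tau(z)=\gamma,\qquad\sigma(u)=u+\theta z;\tag{4}$$
2. *$\lambda z$ is a non-square in $E$ whenever $z\in E$ and $z\tau(z)=\gamma$.*

Homogenizing (4) directly would introduce an unwanted solution with $u=\infty$. To exclude it, we place $u$ on a conic with no $E$-rational point at infinity. This is possible because (4) determines $u$ only up to adding an element of $E_2$.

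Choose a nonzero $\kappa\in F$ with $\varphi^{ss'}(\kappa)=-\kappa$. Then $\delta=\kappa^2$ is a non-square in $E$.

**Lemma 21.** *For every non-square $\nu\in E$ and every $u\in E$, there are $u'\in u+E_2$ and $v\in E$ with $u'^2-\delta v^2=\nu$.*

Now take unknowns $x=(x_0,x_1,x_2)\in E^3$ and $y=(y_0,\dots,y_4)\in F^5$. Write $x_\pm=x_1\pm\kappa x_2$, and consider the equations
$$x_iy_j=x_jy_i\qquad(0\le i<j\le2),\tag{5}$$
$$x_1y_1-\delta x_2y_2=\lambda x_0y_3,\tag{6}$$
$$\tau(x_+)\,y_3=\tau(x_0)\,y_4,\tag{7}$$
$$\tau(x_-)\,y_4=\gamma\,\tau(\lambda x_0)\,y_0,\tag{8}$$
$$\sigma(x_1)\,y_0=\sigma(x_0)\,(y_1+\theta y_3).\tag{9}$$

**Lemma 22.** *Equations (5)–(9) form a line system of type $(3,5)$. It has a solution if and only if the signed sum instance is positive.*

For $m\ge7$, condition (2) holds for type $(3,5)$ with $b_1=-2$ and $b_2=1$, since
$$-1\notin\{0,-2,-4,-6\}\cup\{0,1,2,3,4,5\}\quad\text{in }\mathbb Z/m.$$

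### D. Overall complexity of minimization

*Proof of Theorem 3.* A basis of the subspace is a certificate, so the problem is in NP. For hardness, we reduce from the signed sum problem. Every $m\ge4$ other than $5$ is composite, or is odd and at least $7$. In the first case, combine Lemmas 19 and 17. In the second case, combine Lemmas 22 and 17. ∎

*Proof of Theorem 2.* The equivalence with learning is Lemma 11. If $e=1$, the lattice $M$ is free and Lemma 8 applies. Parts 2 and 3 are Propositions 15 and 14.

For part 4, membership in coNP is Lemma 12. The class group has an element of order $e$. Fix a prime ideal $\mathfrak p$ in that class that does not divide $2$, and put $k=R/\mathfrak p$ and $m=e$.

Take an instance of the problem in Theorem 3, with residue $r$. Lift its matrices to $R$ and apply Proposition 9 with $\mathfrak b=\mathfrak p$ and $c=[\mathfrak p]^r$. An invariant subspace $U$ has class $[\mathfrak p]^{\dim U}$, which equals $c$ exactly when $\dim U\equiv r\pmod e$. By Lemma 8, the resulting function, of rank $n$ say, has an $n$-state $R$-WA exactly when the instance is positive.

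Use Fact 6 to compute an $R$-WA for this function with exactly $n+1$ states, adding an unused state if necessary. This automaton is state-minimal exactly when the instance is negative. ∎

**Remark 23.** Modulo $5$, condition (2) cannot hold for type $(3,5)$. It does hold for type $(2,3)$, with $(b_1,b_2)=(1,2)$. NP-hardness of line systems of that type, over fields of degree coprime to $5$, would therefore extend part 4 to all $e\ge4$. We leave this question open.

## References

[1] D. Angluin, "Learning regular sets from queries and counterexamples," *Inf. Comput.*, vol. 75, 1987.

[2] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio, "Learning functions represented as multiplicity automata," *J. ACM*, vol. 47, 2000.

[3] G. van Heerdt, C. Kupke, J. Rot, and A. Silva, "Learning weighted automata over principal ideal domains," in *FoSSaCS*, 2020.

[4] A. Buna-Marginean, V. Cheval, M. Shirmohammadi, and J. Worrell, "On learning polynomial recursive programs," *Proc. ACM Program. Lang.*, vol. 8 (POPL), 2024.

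[5] T. Ferreira, K. Batz, and A. Silva, "SMT-based active learning of weighted automata," arXiv:2605.07758, 2026.

[6] Q. Aristote, S. van Gool, D. Petrişan, and M. Shirmohammadi, "Learning weighted automata over number rings, concretely and categorically," arXiv:2504.16596, 2025.

[7] J.-F. Biasse and F. Song, "Efficient quantum algorithms for computing class groups and solving the principal ideal problem in arbitrary degree number fields," in *SODA*, 2016.

[8] P. W. Shor, "Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer," *SIAM J. Comput.*, vol. 26, 1997.

[9] R. Ait El Manssour, R. Guttenberg, N. Lhote, M. Shirmohammadi, and J. Worrell, "Revisiting finiteness of matrix monoids," in *ICALP*, 2026; arXiv:2611.26143.

[10] E. D. Sontag, "The lattice of minimal realizations of response maps over rings," *Math. Systems Theory*, vol. 11, 1977.

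[11] T. Hofmann, "Integrality of representations of finite groups," Ph.D. thesis, TU Kaiserslautern, 2016.

[12] J. F. Buss, G. S. Frandsen, and J. O. Shallit, "The computational complexity of some problems of linear algebra," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[13] G. Ivanyos, M. Karpinski, and N. Saxena, "Deterministic polynomial time algorithms for matrix completion problems," *SIAM J. Comput.*, vol. 39, 2010.

[14] A. Kipnis and A. Shamir, "Cryptanalysis of the HFE public key cryptosystem by relinearization," in *CRYPTO*, 1999.

[15] H. Cohen, *Advanced Topics in Computational Number Theory*. Springer, 2000.

[16] W. Narkiewicz, *Elementary and Analytic Theory of Algebraic Numbers*, 3rd ed. Springer, 2004.

[17] J. Berstel and C. Reutenauer, *Noncommutative Rational Series with Applications*. Cambridge University Press, 2010.

[18] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, vol. 54, 1990.

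[19] J.-F. Biasse, C. Fieker, and T. Hofmann, "On the computation of the HNF of a module over the ring of integers of a number field," *J. Symb. Comput.*, vol. 80, 2017.

[20] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[21] L. Rónyai, "Computing the structure of finite algebras," *J. Symb. Comput.*, vol. 9, 1990.

[22] T. J. Schaefer, "The complexity of satisfiability problems," in *STOC*, 1978.

[23] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed. Cambridge University Press, 1997.

## Appendix A. Proofs for Sections I and II

*Proof of Example 1.* Take states $0,1,2$, where state $0$ has initial and final weight $1$ and the others have weight $0$. The transitions are as follows.

- From $0$ to $1$, the letters $a,b$ have weights $2$ and $1-\sqrt{-5}$.
- From $1$ to $0$, the letters $a,b$ have weights $1$ and $(1+\sqrt{-5})/2$.
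- The letter $c$ has weight $B$ from $0$ to $2$, and weight $1$ from $2$ to $0$.

This is a minimal $K$-WA for $L_B$. The weights entering state $1$ generate the non-principal ideal $\mathfrak p=(2,1-\sqrt{-5})$, and those leaving it generate $\mathfrak p^{-1}$. Hence $M=R\oplus\mathfrak p\oplus BR$ and $N=R\oplus\mathfrak p\oplus R$. The gap module is $R/BR$, and every letter acts on it as zero.

The class group has order two. By Lemma 8, three states suffice exactly when $BR$ has a non-principal prime factor. For this ring, $\mathcal P_K$ consists of $2$ and the primes congruent to $3$ or $7$ modulo $20$. Four states always suffice by Fact 6. ∎

*Proof of Corollary 4.* Let $(\alpha,\mu,\beta)$ be the minimal $K$-WA over $\{0,1\}$ constructed in the proof of Theorem 2, part 4. Its number $n$ of states is divisible by $e$. The matrices $\mu(0)$, $\mu(1)$ and $\beta\alpha$ are simultaneously conjugate to matrices over $R$ exactly when they preserve a free lattice.

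Every admissible lattice is preserved by these three matrices. Conversely, suppose that they preserve a free lattice $P$. Let $\mathfrak c=P\beta$, a nonzero fractional ideal. Then $\mathfrak c\alpha\subseteq P$, so $\mathfrak c^{-1}P$ is admissible. Its Steinitz class is $[\mathfrak c]^{-n}=1$.

Thus the three matrices preserve a free lattice if and only if a free admissible lattice exists. The proof of Theorem 2 shows that deciding the latter is NP-hard. ∎

*Proof of Fact 5.* Sums, intersections and duals are computed by linear algebra over $\mathbb Z$. A pseudo-basis is computable in polynomial time by [19].

Given a fractional ideal $\mathfrak a$, lattice reduction [20] finds a nonzero $x\in\mathfrak a^{-1}$ with $|\mathrm N(x)|\le C\,\mathrm N(\mathfrak a)^{-1}$, where $C$ depends only on $K$ and its fixed integral basis. Then $x\mathfrak a$ belongs to the fixed finite set of integral ideals of norm at most $C$. Using a table, we can therefore rescale a pseudo-basis so that its ideals belong to a fixed set of class representatives containing $R$. This gives the Steinitz class.

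For each pair of representatives $\mathfrak a,\mathfrak b$, fix an isomorphism $\mathfrak a\oplus\mathfrak b\cong R\oplus\mathfrak c$, where $\mathfrak c$ represents $[\mathfrak{ab}]$. Applying these isomorphisms $n-1$ times gives a pseudo-basis whose first $n-1$ ideals are $R$. The last ideal is also $R$ if the lattice is free. Each step uses a $2\times2$ matrix from a fixed finite list, so all bit sizes remain polynomial. ∎

## Appendix B. Proofs for Section III

*Proof of Lemma 8.* Fact 6 computes $M$. Applied to the transposed automaton, it computes the module spanned by the columns $\mu(w)\beta$, whose dual is $N$.

The $n$-state $K$-WA for $L$ are the automata $(\alpha Q^{-1},Q\mu Q^{-1},Q\beta)$ with $Q\in\mathrm{GL}_n(K)$. Such an automaton has entries in $R$ exactly when the lattice $R^nQ$ is admissible. This proves that 1 and 2 are equivalent. The matrix $Q$ is recovered from the automaton by linear algebra, and from the lattice by Fact 5.

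For an admissible $P$, equation (1) gives $\operatorname{st}(M)=\operatorname{st}(P)\operatorname{cl}(P/M)$. This proves that 2 and 3 are equivalent. ∎

*Proof of Proposition 9.* We first use a large alphabet. Write $J_{ij}$ for the matrix units. Choose $g\in\{1,\dots,e\}$ such that $e$ divides $n=1+t+g$, and number the states $0,\dots,t+g$. Define ideals $\mathfrak m_i\subseteq\mathfrak n_i$ as follows.

- For $1\le i\le t$, let $\mathfrak m_i=\mathfrak b$ and $\mathfrak n_i=R$.
- Let $\mathfrak m_{t+1}=\mathfrak n_{t+1}$ be a representative of the class $c[\mathfrak b]^{-t}$.
- For all other $i$, including $i=0$, let $\mathfrak m_i=\mathfrak n_i=R$.

Let $\alpha$ and $\beta$ be the unit vectors at state $0$. Introduce one letter for each of the following matrices:

- each $G_j$, placed on the states $1,\dots,t$ and extended by zero;
- $xJ_{0i}$, for $i\ge1$ and $x$ in a $\mathbb Z$-basis of $\mathfrak m_i$;
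- $yJ_{i0}$, for $i\ge1$ and $y$ in a $\mathbb Z$-basis of $\mathfrak n_i^{-1}$.

Words of length at most one show that this automaton is minimal. The lattices $\bigoplus\mathfrak m_i$ and $\bigoplus\mathfrak n_i$ satisfy the three conditions of Definition 7, so the computed function is $R$-valued. The same short words show that $M\supseteq\bigoplus\mathfrak m_i$ and $N\subseteq\bigoplus\mathfrak n_i$. Both inclusions are therefore equalities.

It follows that $\operatorname{st}(M)=c$ and $D=(R/\mathfrak b)^t$. Letters of the last two kinds map $N$ into $M$, so they act on $D$ as zero. By (1), all three properties hold.

We now pass to two letters, using a standard way of generating a matrix ring by two elements. Let $\mu_1,\dots,\mu_r$ be the transition matrices above. Choose the least $s\ge r+3$ with $s\equiv1\pmod e$. Define block matrices, with blocks indexed by $\mathbb Z/s$, by
$$\mu'(0)=\sum_iJ_{i,i+1}\otimes I,\qquad\mu'(1)=(J_{01}+J_{12})\otimes I+\sum_{j=1}^rJ_{0,j+2}\otimes\mu_j.$$
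Place $\alpha$ and $\beta$ in block $0$.

We have $\mu'(1)^2=J_{02}\otimes I$. Multiplying on both sides by powers of $\mu'(0)$ gives every $J_{il}\otimes I$. Moreover,
$$(J_{i0}\otimes I)\,\mu'(1)\,(J_{j+2,l}\otimes I)=J_{il}\otimes\mu_j.$$
Thus every $J_{il}\otimes\mu(w)$ is a product of the two new matrices, and the new automaton is minimal.

The same identities show that its stable lattices are exactly the lattices $P^{\oplus s}$ with $P$ stable under all $\mu_j$. Such a lattice is admissible exactly when $P$ is. In particular, the new function is $R$-valued. Finally, $\operatorname{st}(P^{\oplus s})=\operatorname{st}(P)^s=\operatorname{st}(P)$, and the rank $sn$ is divisible by $e$. ∎

## Appendix C. Proofs for Section IV

*Proof of Lemma 11.* Given a minimization algorithm, run the learner of Fact 6 and minimize its output.

Conversely, given an $R$-WA to minimize, run the learner and answer its queries from that automaton. Equivalence is tested over $K$ in polynomial time. If two automata differ, the test finds a counterexample whose length is at most their total number of states. The hypotheses have polynomially many states, so all counterexamples have polynomial length and the simulation takes polynomial time. ∎

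*Proof of Lemma 12.* Compute the rank $n$. An input with $n$ states is minimal, and one with more than $n+1$ states is not, by Fact 6. An input with $n+1$ states fails to be minimal exactly when a free admissible lattice exists.

Such a lattice lies between $M$ and $N$, so its Hermite normal form has polynomial size. Admissibility and freeness can be checked in polynomial time by Fact 5. ∎

## Appendix D. Proofs for Section V

*Proof of Lemma 13.* We use two results of Rónyai [21] for matrices over a finite field. The radical of the algebra they generate is computable in polynomial time. A nonzero proper common invariant subspace, if there is one, can be found in Las Vegas polynomial time.

The socle of $D/U$ lies in the submodule annihilated by $\mathfrak p$, which is a vector space over $R/\mathfrak p$. Within that space, the socle is the annihilator of the radical. We decompose it by repeatedly finding an invariant subspace and an invariant complement; the complement is obtained by solving linear equations for an equivariant projection. There are at most $\log_2|D|$ iterations, and submodules are kept in Hermite normal form. This gives the time bound.

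For correctness, we maintain the following invariant: $U\in\mathcal U$, and every submodule has the same length modulo $e$ as a member of $\mathcal U$ or as a submodule containing $U$. Let $V\supseteq U$ be a submodule, and let $U'$ be the next value of $U$.

At line 4, the quotient $(V+U')/V$ is zero or isomorphic to $S_i$. Hence $\ell(V+U')\equiv\ell(V)\pmod e$. At line 5, every nonzero submodule of $D/U$ contains $S_1$. Hence $V=U$ or $V\supseteq U'$. Both lines preserve the invariant, which proves correctness when the algorithm stops at line 2.

At line 6, the residues $r_i$ of $\ell(S_i)$ are nonzero. For $e\in\{2,3\}$, the set $\{0,r_1,r_2,r_1+r_2\}$ is all of $\mathbb Z/e$. The output then attains every residue. ∎

*Proof of Proposition 14.* Compute $M$ and $N$, and apply $\mathrm{Factor}_K$ to $|D|$. Decompose the resulting rational primes in $R$. Since $K$ is fixed, this takes Las Vegas polynomial time by the Dedekind–Kummer theorem, with the finitely many exceptional primes stored in a table.

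For each non-principal prime ideal $\mathfrak p$ found, the $\mathfrak p$-primary component of $D$ is $(\mathfrak p^{-j}M\cap N)/M$ with $j=\lceil\log_2|D|\rceil$. Run Algorithm 1 on it. Components at principal primes contribute only the trivial class and can be ignored.

Combine the outputs one component at a time, keeping one submodule for each attainable class. This finds every class attained by a submodule of $D$. If $\operatorname{st}(M)$ is among them, Lemma 8 gives an automaton with $n$ states. Otherwise the automaton of Fact 6 is minimal. ∎

*Proof of Proposition 15.* Let $B$ have two distinct prime divisors $p$ and $q$, with $q\in\mathcal P_K$. We show how to find a non-trivial divisor of $B$ with constant probability.

Put $t=e\cdot[K:\mathbb Q]!$, and choose a monic $g\in\mathbb Z[T]$ of degree $t$ with its other coefficients uniform modulo $B$. It is irreducible modulo $p$ with probability at least $1/(2t)$. By inclusion–exclusion, it has a root modulo $q$ with probability at least $1-\binom q2/q^2\ge1/2$. These events are independent. Assume that both occur.

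Let $V=R[T]/(B,g)\cong(R/BR)^t$, with one letter acting as multiplication by $T$. Note that $\operatorname{cl}(V)=1$. If $\mathfrak q$ is a non-principal prime above $q$, evaluation at the root of $g$ gives a surjection $V\to R/\mathfrak q$. Its kernel is a submodule of non-trivial class.

For each class $c\ne1$, apply Proposition 9 to $V$ and $c$, convert the result into an $R$-WA by Fact 6, and minimize it. At least one output has as many states as its rank. From that output, Lemma 8 recovers a submodule $U\subseteq V$ with $\operatorname{cl}(U)\ne1$.

By the elementary divisor theorem,
$$V/U\cong R/\mathfrak d_1\oplus\dots\oplus R/\mathfrak d_t,\qquad\mathfrak d_1\mid\dots\mid\mathfrak d_t\mid BR.$$
The product $\mathfrak d_1\cdots\mathfrak d_i$ is generated by the $i\times i$ minors of a matrix whose rows generate the preimage of $U$ in $R^t$. As $t$ is constant, the $\mathfrak d_i$ are computable in polynomial time.

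The ideal $\mathfrak d_1\cdots\mathfrak d_t$ is non-principal, so it is not an $e$-th power. Hence there is an index $i<t$, not divisible by $e$, with $\mathfrak d_i\ne\mathfrak d_{i+1}$. Put $\mathfrak c=\mathfrak d_{i+1}\mathfrak d_i^{-1}$. This is a proper ideal dividing $BR$.

We claim that $\mathfrak c$ is coprime to $p$. Let $\mathfrak p$ lie above $p$, with residue degree $f$, and let $R_{\mathfrak p}$ be the completion. Over $R/\mathfrak p$, the polynomial $g$ splits into $f$ distinct irreducible factors of degree $t/f$. Thus $R_{\mathfrak p}[T]/(g)$ is a product of $f$ discrete valuation rings, each unramified of degree $t/f$ over $R_{\mathfrak p}$.

The $\mathfrak p$-primary part of $V/U$ is a quotient of this ring by an ideal. It therefore has the form $\bigoplus_{l=1}^f(R/\mathfrak p^{j_l})^{t/f}$ with $j_l\ge0$. Since $e$ divides $t/f$, the valuations $v_{\mathfrak p}(\mathfrak d_1),\dots,v_{\mathfrak p}(\mathfrak d_t)$ are constant on consecutive blocks of length $e$. So $v_{\mathfrak p}(\mathfrak c)=0$, which proves the claim. Consequently $\gcd(\mathrm N(\mathfrak c),B)$ is a non-trivial divisor of $B$.

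To solve $\mathrm{Factor}_K$ on an input $B_0$, apply this procedure recursively, making $O(\log B_0)$ attempts on each factor that is not a prime power. Only $O(\log B_0)$ factors are examined. With high probability, every final factor divisible by a prime of $\mathcal P_K$ is a prime power. Extract these primes, and test their membership in $\mathcal P_K$ by decomposing them in $R$ and applying Fact 5. ∎

## Appendix E. Proofs for Section VI

*Proof of Lemma 17.* Choose $g_1,g_2\in\{1,\dots,m\}$ with
$$g_1[E:k]\equiv b_1,\qquad g_2[F:k]\equiv-b_2\pmod m.$$
Put $X=E^{d_1}$ and $Z=\operatorname{Hom}_k(F^{d_2},k)$. The space $Z$ is an $F$-vector space through $(\xi z)(y)=z(\xi y)$. Its $F$-subspaces are exactly the annihilators $Y'^{\perp}$ of the $F$-subspaces $Y'\subseteq F^{d_2}$.

We define two families of operators on the $k$-space $X^{g_1}\oplus Z^{g_2}$. The first is a $k$-basis of the algebra $E^{g_1\times g_1}\times F^{g_2\times g_2}$, acting in the natural way. Its invariant subspaces are exactly the spaces
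$$(X')^{g_1}\oplus(Y'^{\perp})^{g_2},\tag{10}$$
where $X'\subseteq X$ is an $E$-subspace and $Y'\subseteq F^{d_2}$ is an $F$-subspace.

The second family has one operator for each $\Phi_j$. It sends $x$ in the first copy of $X$ to $\Phi_j(x,\cdot)$ in the first copy of $Z$, and it vanishes on the other summands. The space (10) is invariant under these operators exactly when $\Phi_j(X',Y')=0$ for all $j$.

Write $i_1=\dim_EX'$ and $i_2=\dim_FY'$. The dimension of (10) over $k$ is
$$g_1[E:k]\,i_1+g_2[F:k]\,(d_2-i_2)\equiv i_1b_1+i_2b_2-d_2b_2\pmod m.$$
Set $r=b_1+b_2-d_2b_2$. A solution of the line system gives an invariant subspace with $i_1=i_2=1$, which has dimension $r$ modulo $m$.

Conversely, an invariant subspace of dimension $r$ modulo $m$ satisfies $i_1b_1+i_2b_2=b_1+b_2$. By (2), neither $i_1$ nor $i_2$ is zero. Any nonzero $x\in X'$ and $y\in Y'$ then form a solution. ∎

*Proof of Lemma 18.* We reduce from one-in-three satisfiability without negations, which is NP-complete [22]. Use one coordinate for each clause. Take the incidence vector of each variable, and one additional all-ones vector whose sign we call $\varepsilon_0$.

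The clause on variables $i,j,l$ gives the equation $\varepsilon_0+\varepsilon_i+\varepsilon_j+\varepsilon_l=0$. As an integer, this sum lies in $\{0,\pm2,\pm4\}$, so it vanishes in odd characteristic only if it vanishes in $\mathbb Z$. That happens precisely when exactly one of $\varepsilon_i,\varepsilon_j,\varepsilon_l$ equals $\varepsilon_0$. This proves NP-hardness.

If $\sum\varepsilon_ia_i=0$, then $f=\prod(T-\varepsilon_ia_i)$ lies in $W$ and satisfies $f(T)f(-T)=\Gamma(T)$.

Conversely, suppose that $0\ne f\in W$ and $f(T)f(-T)\in k_0\Gamma(T)$. Then $f$ has degree $n$ and splits over $k_0$, say with roots $r_1,\dots,r_n$. Comparing leading coefficients gives $\prod(r_i^2-T^2)=\Gamma(T)$. After reordering, $r_i=\pm a_i$ for all $i$. Since $f_{n-1}=0$, the $r_i$ sum to zero. ∎

*Proof of Lemma 19.* The equations are $E$-linear in $x$ and $k$-linear in $f$. For a given $f$, they have a nonzero solution $x$ exactly when their determinant vanishes:
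$$f(\omega)f(-\omega)=f_n^2\,\Gamma(\omega).$$
Since $\omega$ has degree greater than $2n$ over $k_0$, this is equivalent to $f(T)f(-T)=f_n^2\Gamma(T)$. Now apply Lemma 18. ∎

*Proof of Lemma 20.* Suppose that $z\in E$ satisfies $z\tau(z)=\gamma$. Applying $\tau$ gives $\tau(z)\tau^2(z)=\gamma$. Hence $\tau^2(z)=z$, that is, $z\in E_1$.

Let $W(\omega)=\{f(\omega):f\in W\}\subseteq E_1$. We have $\tau(f(\omega))=f(-\omega)$, and $\omega$ has degree $s>2n$ over $k_0$. By Lemma 18, the instance is therefore positive exactly when some $z\in W(\omega)$ satisfies $z\tau(z)=\gamma$.

Compute a basis $\xi_1,\dots,\xi_j$ of the orthogonal complement of $W(\omega)$ for the trace form of $E_1/k_0$. Since $j\le s<s'$, we can choose $\eta_1,\dots,\eta_j\in E_2$ linearly independent over $k_0$. Put $\theta=\sum_i\xi_i\eta_i$.

The degrees $s$ and $s'$ are coprime, so restriction identifies $\operatorname{Gal}(E/E_2)$ with $\operatorname{Gal}(E_1/k_0)$. For $z\in E_1$, it follows that
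$$\operatorname{Tr}_{E/E_2}(\theta z)=\sum_i\eta_i\operatorname{Tr}_{E_1/k_0}(\xi_iz).$$
This vanishes exactly when $z\in W(\omega)$. By the additive form of Hilbert's Theorem 90, it also vanishes exactly when $\theta z=\sigma(u)-u$ for some $u\in E$. This proves part 1.

For part 2, put $z_0=\prod_i(\omega-a_i)$, so that $z_0\tau(z_0)=\gamma$. Let $\lambda=\delta/z_0$, where $\delta$ is the non-square of $E$ chosen in Section VI-C.

Write $q=|k_0|^{s/2}$, so that $|E_1|=q^2$. If $z\tau(z)=\gamma$, then $(z/z_0)^{q+1}=1$. Since $q$ is odd, $q+1$ divides $(q^2-1)/2$, and so $z/z_0$ is a square in $E_1$. Hence $\lambda z=\delta\cdot z/z_0$ is a non-square in $E$. ∎

*Proof of Lemma 21.* The element $u+\sqrt\nu$ lies in $F\setminus E$. The degree $[F:E_2]=2s$ is a power of two, so every proper intermediate field of $F/E_2$ lies in $E$. Thus $u+\sqrt\nu$ generates $F$ over $E_2$, and the monic polynomial
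$$g(T)=\mathrm N_{F/E_2}(T+u+\sqrt\nu)=\mathrm N_{E/E_2}\big((T+u)^2-\nu\big)$$
is irreducible of degree $2s$ over $E_2$.

Let $\chi$ be the quadratic character of $E_2$. Since $g$ is not a square, Weil's bound [23, Thm. 5.41] gives
$$\Big|\sum_{t\in E_2}\chi(g(t))\Big|\le(2s-1)\sqrt{|E_2|}<|E_2|.$$
The last inequality holds because $|E_2|\ge3^{s+1}>4s^2$. As $g$ has no root in $E_2$, some $t\in E_2$ has $\chi(g(t))=-1$.

The norm of a square is a square, so $(u+t)^2-\nu$ is a non-square in $E$. It therefore equals $\delta v^2$ for some $v\in E$. Take $u'=u+t$. ∎

*Proof of Lemma 22.* Each equation is $F$-linear in $y$, and is semilinear in $x$ with respect to one of the automorphisms $\mathrm{id}$, $\tau$, $\sigma$. The equations thus define a line system.

Suppose that the instance is positive. Lemma 20 gives a solution $(z,u)$ of (4), and $\lambda z$ is a non-square. Adding an element of $E_2$ to $u$ preserves (4). By Lemma 21, we may therefore assume that $u^2-\delta v^2=\lambda z$ for some $v\in E$. Put
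$$x=(1,u,v),\qquad y=\big(1,\,u,\,v,\,z,\,z\,\tau(u+\kappa v)\big).$$
Equations (5), (6), (7) and (9) hold directly. The left side of (8) equals $z\tau(x_+x_-)=z\tau(\lambda z)=\gamma\tau(\lambda)$, so (8) holds as well.

Conversely, let $(x,y)$ be a solution. Since $x\ne0$, equation (5) gives $(y_0,y_1,y_2)=\pi x$ for some $\pi\in F$.

Suppose first that $x_0=0$. Then $x_1,x_2\in E$ are not both zero. Since $\kappa\notin E$, both $x_+$ and $x_-$ are nonzero. Equation (6) gives $\pi x_+x_-=0$, equation (7) gives $y_3=0$, and equation (8) gives $y_4=0$. Thus $y=0$, a contradiction.

We may therefore scale $x$ to $(1,u,v)$. Put $z=(u^2-\delta v^2)/\lambda\in E$. Equations (6) and (7) give $y_3=\pi z$ and $y_4=\pi z\tau(x_+)$, so $y\ne0$ forces $\pi\ne0$. Equation (8) now reads $z\tau(z)=\gamma$, and equation (9) reads $\sigma(u)=u+\theta z$. By Lemma 20, the instance is positive. ∎
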